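\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathbb X}
\newcommand{\D}{\mathcal D}
\newcommand{\Ev}{\mathcal E}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}
\newcommand{\tx}{\tilde{\bm x}}

\title{A Short Proof of the BONSAI Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization (BO) is often used to tune a system that already has a trusted default configuration. The BONSAI policy of Daulton, Eriksson, Balandat and Bakshy keeps its queries close to this default by giving up at most a fraction $\rho_t$ of the available acquisition improvement in round $t$. Their main theorem bounds its regret under the GP-UCB acquisition by $O(\gamma_T\sqrt T+\sqrt{\gamma_T}\sum_t\rho_t)$, where $\gamma_T$ is the maximum information gain. The original proof estimates how much acquisition value is lost in each round. We give a proof that needs no such estimate: we write the pruning rule as a convex combination and apply optimism to both terms. The resulting chain of three inequalities also removes the factor $\sqrt{\gamma_T}$ from the penalty, and shows that every constant threshold below one retains the rate $O(\gamma_T\sqrt T)$. Short proofs of the two standard GP-UCB estimates that we use are included.
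\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian optimization (BO) chooses where to evaluate an expensive function $f$ by maximizing an acquisition function $\alpha_t$. The maximizer may differ from a system's default configuration in every parameter, even when few of the changes matter. BONSAI \citep{bonsai} therefore prunes it, restoring default values for as long as the loss in $\alpha_t$ is at most a fraction $\rho_t$ of the maximizer's advantage over the designs already evaluated. For the Gaussian process upper confidence bound (GP-UCB), \citet[Theorem~6.1]{bonsai} prove that, with probability at least $1-\delta$, the cumulative regret satisfies
\begin{equation}
\label{eq:source}
R_T=O\Bigl(\gamma_T\sqrt T+\sqrt{\gamma_T}\sum_{t=1}^T\rho_t\Bigr).
\end{equation}

Their proof adds the lost acquisition value to the regret and then bounds that loss. For regret, however, it is enough to answer an easier question: \emph{how far below the optimum of $f$ can the acquisition value of the pruned point be?} The pruning rule answers it directly. The pruned point scores at least a weighted average of the best score anywhere and the best score among evaluated designs. Since UCB scores dominate $f$, it scores at least the same average of true values.

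\paragraph{Contributions.}
\begin{enumerate}[leftmargin=16pt,itemsep=2pt]
\item We prove \eqref{eq:source} from the same two standard estimates as the original proof, without bounding the acquisition gap or the size of the acquisition function. The argument improves the penalty to $2B\sum_t\rho_t$, where $B$ bounds the norm of $f$ (Theorem~\ref{thm:main}).
\item From the same inequality we deduce that the thresholds need not decay (Corollary~\ref{cor:constant}). For a constant positive threshold, \eqref{eq:source} is at least linear in $T$.
\item We derive both standard estimates from one Gram--Schmidt computation, a scalar Gaussian integral and Ville's inequality, so that no result on bandits or kernel regression is used without proof.
\end{enumerate}

\section{Background}
\label{sec:background}

\paragraph{Observations and GP surrogates.}
Let $\X\subset\mathbb R^d$ be compact, and let $k$ be a positive semidefinite kernel on $\X$ with $k(\x,\x)\le1$. The objective $f$ belongs to the reproducing kernel Hilbert space $\mathcal H_k$ and satisfies $\|f\|_{\mathcal H_k}\le B$, so $|f|\le B$. We observe $y_i=f(\z_i)+\varepsilon_i$ at adaptively chosen points $\z_1,\z_2,\dots$. The noise is conditionally $R$-sub-Gaussian:
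\begin{equation}
\label{eq:subg}
\mathbb E\bigl[e^{\theta\varepsilon_i}\mid\mathcal F_{i-1}\bigr]\le e^{\theta^2R^2/2}
\qquad(\theta\in\mathbb R),
\end{equation}
where $\mathcal F_{i-1}$ is the history up to and including the choice of $\z_i$. After $n$ observations, a zero-mean GP model with covariance $k$ and fixed noise variance $\lambda>0$ has posterior mean and variance
\begin{equation}
\label{eq:posterior}
\begin{aligned}
m_n(\x)&=\bm k_n(\x)^\top(K_n+\lambda I)^{-1}\bm y_{1:n},\\
v_n(\x)&=k(\x,\x)-\bm k_n(\x)^\top(K_n+\lambda I)^{-1}\bm k_n(\x),
\end{aligned}
\end{equation}
where $K_n=[k(\z_i,\z_j)]_{i,j\le n}$ and $\bm k_n(\x)=[k(\z_i,\x)]_{i\le n}$. For $n=0$ these are $0$ and $k(\x,\x)$. The information gain of the first $n$ points is $G_n=\frac12\log\det(I+K_n/\lambda)$.

\paragraph{The acquisition function.}
Rounds are counted after an initial design of fixed size $n_0\ge1$. Put $\mu_t=m_{n_0+t}$ and $\sigma_t=\sqrt{v_{n_0+t}}$, and let $\gamma_t$ be the supremum of $G_{n_0+t}$ over all sequences of $n_0+t$ points. For $\delta\in(0,1]$, GP-UCB uses
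\begin{equation}
\label{eq:ucb}
\alpha_t=\mu_{t-1}+\beta_t\sigma_{t-1},
\qquad
\beta_t=B+R\sqrt{2\bigl(\gamma_{t-1}+1+\log(1/\delta)\bigr)}.
\end{equation}

\section{Related Work}
\label{sec:related}

\paragraph{Inexact acquisition maximization.}
The closest argument is that of \citet[Appendix~A.1]{bonsai}, with which we compare in Section~\ref{sec:method}. Earlier, \citet[Theorem~3]{kim} obtained a bound of the form \eqref{eq:source} for nonnegative acquisitions when each query attains a fraction $1-\rho_t$ of the maximum. Their condition is our \eqref{eq:mix} with the baseline set to zero. Reducing BONSAI to it requires shifting the acquisition, leaves the regret analysis to their theorem, and discards the baseline on which Corollary~\ref{cor:constant} depends. \citet[Theorem~8]{liu} shows in a noiseless Mat\'ern setting that arbitrary additive acquisition errors can enter the regret in full. Accepting a fixed fraction of the best available improvement is a familiar idea from weak greedy approximation \citep{temlyakov}.

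\paragraph{Standard GP-UCB estimates.}
The optimism argument for GP-UCB and the bound on the sum of confidence widths are due to \citet{srinivas}, building on \citet{dani}. The confidence bound is due to \citet{ay12} and \citet{cg}. \citet{whitehouse} simplified its proof, and the form of the radius that we derive appears in \citet{flynn}. Our proof of these estimates combines known devices. We absorb the noise into a larger Hilbert space, as in \citet[Proposition~3.8]{kanagawa}, and apply Cauchy--Schwarz to the residuals of a projection, as in \citet{gw}. We then use the method of mixtures \citep{dkl,aps} one observation at a time, as do \citet[Lemma~C.2]{maran}.

\section{Problem Setting}
\label{sec:setting}

Let $\D_{t-1}$ be the set of designs evaluated before round $t$. It contains the initial design and so is nonempty. Let $\x_t^*$ maximize $\alpha_t$ over $\X$, and define the baseline $b_t=\max_{\x\in\D_{t-1}}\alpha_t(\x)$. Given $\rho_t\in[0,1)$, BONSAI queries a point $\tx_t=\z_{n_0+t}$ that obeys the \emph{relative gap rule}
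\begin{equation}
\label{eq:rule}
\alpha_t(\x_t^*)-\alpha_t(\tx_t)\le\rho_t\bigl(\alpha_t(\x_t^*)-b_t\bigr).
\end{equation}
As in the original theorem, nothing else is assumed about how $\tx_t$ is found. Write
\[
f^\star=\max_{\x\in\X}f(\x),\qquad
r(\x)=f^\star-f(\x)\in[0,2B],\qquad
R_T=\sum_{t=1}^Tr(\tx_t).
\]

\section{Methodology}
\label{sec:method}

The value $\alpha_t(\x_t^*)$ occurs on both sides of \eqref{eq:rule}, and the original proof treats the two occurrences in separate stages. The first stage bounds it from below by $f^\star$, to show that the regret of a round is at most the acquisition gap plus a confidence width. The second stage bounds it from above by $B+2\beta_t$, using the lower confidence bound and a variance bound at $\x_t^*$. Together with $b_t\ge-B$, this bounds the gap by $2\rho_t(B+\beta_t)$. The factor $\sqrt{\gamma_T}$ in the penalty comes from the second stage.

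We collect the two occurrences before estimating anything. Rule \eqref{eq:rule} is equivalent to
\begin{equation}
\label{eq:mix}
\alpha_t(\tx_t)\ge(1-\rho_t)\,\alpha_t(\x_t^*)+\rho_t\,b_t .
\end{equation}
Both weights are nonnegative, so the single inequality $\alpha_t\ge f$ controls the whole right-hand side. The second stage disappears, and with it the extra factor.

\section{Theoretical Analysis}
\label{sec:theory}

This section states the results. Appendix~\ref{app:proofs} proves them.

\subsection{Preliminaries}
\label{sec:prelim}

The GP-UCB confidence event $\Ev$ is the event that $|f-\mu_{t-1}|\le\beta_t\sigma_{t-1}$ on $\X$ for all $t\ge1$. Equivalently,
\begin{equation}
\label{eq:event}
f\le\alpha_t\le f+2\beta_t\sigma_{t-1}\qquad\text{on $\X$, for all }t\ge1.
\end{equation}
The following two facts do not involve pruning.

\begin{lemma}[Standard GP-UCB estimates]
\label{lem:standard}
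For any adaptive choice of queries:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item $\sum_{t=1}^T2\beta_t\sigma_{t-1}(\tx_t)\le W_T:=2\beta_T\sqrt{2(1+\lambda)T\gamma_T}$ for every $\lambda>0$ and $T\ge1$.
\item If $\lambda\ge1$, then $\Ev$ holds with probability at least $1-\delta$. The same is true for every $\lambda>0$ if $R$ is replaced by $R/\sqrt\lambda$ in \eqref{eq:ucb}.
\end{enumerate}
\end{lemma}

\paragraph{Conventions.}
\citet{bonsai} leave $\lambda$ unspecified and take $\Pr(\Ev)\ge1-\delta$ as standard. We call this the \emph{confidence condition}, and our theorem applies whenever it holds. Part (b) establishes it under the usual normalizations, including the choice $\lambda=1+2/T$ for which \citet{cg} introduced the schedule \eqref{eq:ucb}. Some such normalization is needed (Appendix~\ref{app:lambda}). Throughout, $O(\cdot)$ treats $B,R,\delta,\lambda,n_0$ and the kernel as fixed. Its constants do not depend on $T$ or on the thresholds.

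\subsection{Regret Bounds for BONSAI with GP-UCB}

\begin{theorem}[Regret under the relative gap rule]
\label{thm:main}
In the setting of Sections~\ref{sec:background} and~\ref{sec:setting}, with any $\lambda>0$, the following inequalities hold on $\Ev$:
\begin{align}
r(\tx_t)&\le\rho_t\,r(\x')+2\beta_t\sigma_{t-1}(\tx_t)
&&\text{for all $t\ge1$ and }\x'\in\D_{t-1},\label{eq:step}\\
R_T&\le W_T+2B\sum_{t=1}^T\rho_t
&&\text{for all }T\ge1.\label{eq:main}
\end{align}
Hence, under the confidence condition, with probability at least $1-\delta$ we have
$R_T=O\bigl(\gamma_T\sqrt T+\sum_{t=1}^T\rho_t\bigr)$, and in particular \eqref{eq:source}.
\end{theorem}

Inequality \eqref{eq:step} says that pruning costs at most a fraction $\rho_t$ of the regret of any earlier design. Comparing each query with its predecessor turns this into a contraction.

\begin{corollary}[Constant thresholds]
\label{cor:constant}
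If $\rho_t\le\rho<1$ for all $t$, then on $\Ev$, for all $T\ge1$,
\[
R_T\le\frac{W_T+2B\rho}{1-\rho}=O\Bigl(\frac{\gamma_T\sqrt T}{1-\rho}\Bigr).
\]
In particular, $R_T/T\to0$ on $\Ev$ whenever $\gamma_T=o(\sqrt T)$.
\end{corollary}

For example, $\rho=0.2$ gives $R_T\le1.25\,W_T+B/2$, where $W_T$ is the bound without pruning.

\subsection{Extensions}
\label{sec:ext}

\textbf{Approximate base solvers.}
Suppose that \eqref{eq:rule} is applied to a base candidate with $\alpha_t(\x_t^*)\ge\sup_{\X}\alpha_t-e_t$, where $e_t\ge0$. Then \eqref{eq:main} holds with the additional term $\sum_{t\le T}(1-\rho_t)e_t$. This recovers the corresponding extension in \citet[Appendix~A.1]{bonsai}.

\section{Discussion}

The analysis of relative pruning reduces to the rearrangement \eqref{eq:mix} followed by the usual optimism argument. It also shows that the baseline $b_t$, which \citet{bonsai} introduced to make thresholds comparable across acquisition functions, has a second benefit: the regret attributable to pruning shrinks on its own as better designs are found.

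Like the original result, ours concerns GP-UCB with fixed hyperparameters and does not cover expected improvement. It leaves the leading term $\gamma_T\sqrt T$ unchanged, and it does not address the separate sparsity-recovery results of \citet{bonsai}.

\appendix
\section{Proofs and Additional Theoretical Results}
\label{app:proofs}

\subsection{Proofs of the Regret Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\x'\in\D_{t-1}$. On $\Ev$, the upper bound in \eqref{eq:event}, then \eqref{eq:mix}, then $\alpha_t\ge f$ give
\begin{align*}
f(\tx_t)+2\beta_t\sigma_{t-1}(\tx_t)
\;\ge\;\alpha_t(\tx_t)
&\;\ge\;(1-\rho_t)\max_{\X}\alpha_t+\rho_t\max_{\D_{t-1}}\alpha_t\\
&\;\ge\;(1-\rho_t)f^\star+\rho_tf(\x').
\end{align*}
This is \eqref{eq:step}. Summing over $t$, with $r(\x')\le2B$ and Lemma~\ref{lem:standard}(a), gives \eqref{eq:main}.

For the $O(\cdot)$ forms, note that $\gamma_T\ge\gamma_0>0$ unless $k\equiv0$, in which case $R_T=0$. Thus $B\le\beta_T=O(\sqrt{\gamma_T})$ and $W_T=O(\gamma_T\sqrt T)$.
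\end{proof}

\paragraph{Approximate base solvers.}
In the setting of Section~\ref{sec:ext}, insert $\alpha_t(\x_t^*)\ge f^\star-e_t$ into \eqref{eq:mix}. The same chain gives \eqref{eq:step} with the additional term $(1-\rho_t)e_t$, and we sum as before.

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Let $\tx_0$ be any point of the initial design, and take $\x'=\tx_{t-1}$ in \eqref{eq:step}. Since $0\le r\le2B$, summing gives $R_T\le\rho(2B+R_T)+W_T$. Solve for $R_T$.
\end{proof}

\subsection{Proof of the Standard Estimates}
\label{app:standard}

The original proof quotes these estimates. We prove them here for completeness, using Ville's inequality \citep{ville}: a nonnegative supermartingale $(M_n)$ with $M_0=1$ satisfies $\Pr(\exists n:M_n\ge1/\delta)\le\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
Fix $n$ and a realization of the data. In $\mathcal H_k\oplus\mathbb R^n$, with $\bm e_i$ the standard basis of $\mathbb R^n$, put
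\[
\phi_{\x}=(k(\x,\cdot),0),\qquad
u_i=\phi_{\z_i}+(0,\sqrt\lambda\,\bm e_i),\qquad
F=(f,\bm\varepsilon_{1:n}/\sqrt\lambda).
\]
The $u_i$ have Gram matrix $K_n+\lambda I$, and they satisfy $\langle u_i,\phi_{\x}\rangle=k(\z_i,\x)$ and $\langle u_i,F\rangle=y_i$. Let $P_i$ be the orthogonal projection onto $\{u_1,\dots,u_i\}^\perp$, for $0\le i\le n$. By the Gram-matrix formula for a projection, \eqref{eq:posterior} reads
\begin{equation}
\label{eq:proj}
f(\x)-m_i(\x)=\langle F,P_i\phi_{\x}\rangle=\langle P_iF,P_i\phi_{\x}\rangle,
\qquad
v_i(\x)=\|P_i\phi_{\x}\|^2\le1.
\end{equation}
The vector $(0,\bm e_i)$ is orthogonal to $u_1,\dots,u_{i-1}$ and to $\phi_{\z_i}$. Hence the $i$th Gram--Schmidt vector $w_i=P_{i-1}u_i$ is the orthogonal sum $P_{i-1}\phi_{\z_i}+(0,\sqrt\lambda\,\bm e_i)$, and
\[
a_i:=\|w_i\|^2/\lambda=1+v_{i-1}(\z_i)/\lambda,
\qquad
\eta_i:=\langle F,w_i\rangle=y_i-m_{i-1}(\z_i).
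\]
The identity $\det(K_n+\lambda I)=\prod_i\|w_i\|^2$ and Pythagoras' theorem now give
\begin{equation}
\label{eq:gs}
G_n=\frac12\sum_{i=1}^n\log a_i,
\qquad
\|P_nF\|^2=\|f\|_{\mathcal H_k}^2+\frac{S_n}{\lambda},
\quad\text{where }
S_n:=\sum_{i=1}^n\Bigl(\varepsilon_i^2-\frac{\eta_i^2}{a_i}\Bigr).
\end{equation}

\emph{Part (a).}
Since $a_i\ge1$ for every design, $\gamma_t$ and $\beta_t$ are nondecreasing. Moreover, $\log a_i\ge1-1/a_i\ge v_{i-1}(\z_i)/(1+\lambda)$. Taking $n=n_0+T$ in \eqref{eq:gs} gives $\sum_{t\le T}\sigma_{t-1}^2(\tx_t)\le2(1+\lambda)\gamma_T$, and Cauchy--Schwarz gives (a).

\emph{Part (b).}
We claim that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:S}
S_n\le2R^2\bigl(G_n+\log(1/\delta)\bigr)\qquad\text{for all }n.
\end{equation}
If $R=0$, the noise vanishes almost surely and $S_n\le0$. Otherwise put $M_n=\exp(S_n/(2R^2)-G_n)$, so that $M_0=1$. Let $\pi_i$ be the possibly degenerate Gaussian law with mean $m_{i-1}(\z_i)-f(\z_i)$ and variance $R^2(a_i-1)$. It is $\mathcal F_{i-1}$-measurable, and $\varepsilon_i$ minus its mean equals $\eta_i$. Convolving two Gaussians gives
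\[
\int e^{-(\varepsilon_i-s)^2/(2R^2)}\,\pi_i(ds)=a_i^{-1/2}e^{-\eta_i^2/(2R^2a_i)}.
\]
Multiplying by $e^{\varepsilon_i^2/(2R^2)}$, we obtain
\[
\frac{M_i}{M_{i-1}}=\int\exp\Bigl(\frac{s\varepsilon_i}{R^2}-\frac{s^2}{2R^2}\Bigr)\,\pi_i(ds).
\]
By Tonelli's theorem and \eqref{eq:subg} with $\theta=s/R^2$, this ratio has conditional mean at most one. So $(M_n)$ is a nonnegative supermartingale, and Ville's inequality gives \eqref{eq:S}.

When \eqref{eq:S} holds, Cauchy--Schwarz in \eqref{eq:proj}, followed by \eqref{eq:gs}, yields
\[
|f(\x)-m_n(\x)|^2\le v_n(\x)\,\|P_nF\|^2
\le v_n(\x)\Bigl[B^2+\frac{2R^2}{\lambda}\bigl(G_n+\log(1/\delta)\bigr)\Bigr]
\]
for all $n$ and $\x$. For $n=n_0+t-1$ we have $G_n\le\gamma_{t-1}$, so the bracket is at most $\beta_t^2$ in either case of (b).
\end{proof}

\subsection{Why the Noise Variance Must Be Normalized}
\label{app:lambda}

This example is not used in the proofs. It shows that the confidence condition, on which both the original proof and ours rest, cannot hold for every $\lambda>0$ with $\beta_t$ unadjusted.

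Take $\X=[0,1]$, $k(x,x')=xx'$, $f(x)=x$, standard Gaussian noise, $B=R=1$, $\delta=0.01$, $\rho_t=0$ and the initial design $\{1\}$. With probability greater than $0.02$, the initial observation satisfies $y_1\le-1$. Queries at $0$ leave the posterior unchanged, so until another point is queried,
\[
\alpha_t(x)=\frac{x}{1+\lambda}\Bigl(y_1+\beta_t\sqrt{\lambda(1+\lambda)}\Bigr).
\]
Fix a large $T$ and let $\lambda=1/T$. Then $\gamma_T=\frac12\log(1+T(T+1))$, so $\beta_T\sqrt{\lambda(1+\lambda)}<1$. On $\{y_1\le-1\}$, the slope of $\alpha_t$ is therefore negative for all $t\le T$, and every query is $0$. Thus, with probability greater than $\delta$, the event $\Ev$ fails and $R_T=T$, even without pruning.

\end{document}
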